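\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{tr}}
\newcommand{\States}{\mathcal{D}(\mathcal{H}_d)}
\newcommand{\bl}{\boldsymbol\lambda}
\newcommand{\bo}{\boldsymbol\omega}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}

\begin{document}

\title{Universality of quantum data re-uploading:\\ a proof from one averaging estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cha, Park, and Lee showed that one qubit, coupled in turn to fresh copies of an unknown state, can approximate every continuous function of that state, using a readout whose norm is at most half the oscillation of the function. Their proof expands the upload channel and then imports a universality theorem for classical data re-uploading. We give a short proof of the full statement that needs neither step. It rests on one elementary estimate: small rotations, fixed or random, add like vectors. Applied to a random sign, the estimate shows that quantum uploads simulate classical ones. Applied to the terms of a Fourier sum, it produces the approximating circuit. The only approximation theorem we quote is that of Stone and Weierstrass. The circuit is explicit, the constant in the simulation bound drops from $6$ to $4$, and the restriction on the step size disappears.
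\end{abstract}

\section{Introduction}

A re-uploading circuit reads its input many times and applies adjustable gates between the readings \cite{perez2020}. For classical inputs, this makes a single qubit a universal function approximator \cite{perez2021,perez2025}. Cha, Park, and Lee proved the counterpart for quantum inputs, in which each reading is an interaction with a new copy of an unknown state \cite[Theorem~2]{cha2025}.

Their proof has two parts. The first computes the channel of a weak upload and compares it, coefficient by coefficient, with a data-dependent rotation. The second extends the target to a cube by the Tietze theorem and invokes the classical universality theorem of Ref.~\cite{perez2025}. Most of the difficulty lies in that citation. Its proof uses generalized quantum signal processing to reduce to the theorem of Ref.~\cite{perez2021}, which in turn adapts Cybenko's Hahn--Banach argument for neural networks \cite{cybenko1989}.

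Other routes to the classical part come from the control of spin ensembles. One generates polynomials through nested Lie brackets \cite{li2006}, and Tao, Hu, and Wu applied it to pulse-based learning models \cite{tao2024}. A more direct route, and the closest to ours, is Fourier synthesis. Small excitation pulses separated by field gradients produce a Fourier sum \cite{pauly1989a}, and suitable small pulses can be concatenated into large ones \cite{pauly1989b}. Pryor and Khaneja build each cosine mode of a rotation angle by repeating a mirror pair of conjugated small rotations \cite{pryor2007}. Recently, Shaya and Pira proved universality for a two-input re-uploading model by approximating a rotation whose angle is a trigonometric polynomial \cite[Proposition~E.1]{shaya2026}. These works all concern classical inputs. On the probabilistic side, Aaronson and Drucker let a qubit accumulate the bias of a coin through small rotations \cite{aaronson2011}, and Campbell's random compiler simulates a Hamiltonian by random steps with the correct mean \cite{campbell2019}.

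Here we derive both parts of the theorem from one estimate. An upload is exactly a rotation with a random sign, so both parts ask what many small rotations add up to. A few lines of Taylor expansion answer this question. Moreover, the readout sees only the angle of a rotation about an equatorial axis, so we never have to control the axis itself.

The ingredients are borrowed. Lemma~\ref{lem:averaging} is the usual first-order argument behind the Lie--Trotter formula \cite{trotter1959} and Ref.~\cite{campbell2019}, the conjugation in Eq.~\eqref{eq:conjugation} is that of Ref.~\cite{pryor2007}, and the use of weak uploads is due to Ref.~\cite{cha2025}. Our contribution is to combine them into a proof with a single lemma and no appeal to an earlier universality theorem for circuits.

\section{Notations}

The input is a state $\rho$ in the compact set $\States$ of density operators on $n$ qubits, where $d=2^n$. Put $m=d^2-1$, and let $W_1,\dots,W_m$ be the non-identity Pauli strings. The expectations $\lambda_\alpha=\Tr(\rho W_\alpha)$ form a vector $\bl=\bl(\rho)\in\R^m$ that determines $\rho$. We write $\boldsymbol\sigma=(\sigma^{(1)},\sigma^{(2)},\sigma^{(3)})=(X,Y,Z)$, and $\be_1,\be_2,\be_3$ for the standard basis of $\R^3$. Euclidean length is $|\cdot|$, the operator norm is $\norm{\cdot}$, and the trace norm is $\norm{\cdot}_1$.

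A qubit state $\tau=(\I_2+\mathbf r\cdot\boldsymbol\sigma)/2$ is described by its Bloch vector $\mathbf r$, with $|\mathbf r|\le1$. For $\bv\in\R^3$, the gate $e^{-i\bv\cdot\boldsymbol\sigma/2}\in\mathrm{SU}(2)$ rotates $\mathbf r$ about $\bv$ through the angle $|\bv|$. This rotation is
\[
R(\bv)=\exp([\bv]_\times),\qquad\text{where}\quad [\bv]_\times\mathbf r=\bv\times\mathbf r\quad\text{and}\quad\norm{[\bv]_\times}=|\bv|.
\]
We identify a mixture of unitary qubit channels with the corresponding average of rotations, which is a $3\times3$ matrix of norm at most one. Since $\norm{\tau-\tau'}_1=|\mathbf r-\mathbf r'|$, any two such channels satisfy
\begin{equation}
\label{eq:norms}
\sup_{\tau\in\mathcal D(\mathcal H_2)}\norm{P(\tau)-Q(\tau)}_1=\norm{P-Q}.
\end{equation}
For matrices of norm at most one, exchanging one factor at a time gives
\begin{equation}
\label{eq:telescope}
\norm{P_1\cdots P_J-Q_1\cdots Q_J}\le\sum_{j=1}^J\norm{P_j-Q_j}.
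\end{equation}

\section{Main results}

We first recall the model of Ref.~\cite{cha2025}. A signal qubit $A$ starts in $|0\rangle$, and any input-independent $\mathrm{SU}(2)$ gate may act on it. An \emph{upload} loads a fresh copy of $\rho$ into a register $B$, applies
\[
U_{\alpha,\nu}(\delta)=\exp\bigl(-i\delta\,\sigma^{(\nu)}\otimes W_\alpha\bigr),
\qquad 1\le\alpha\le m,\quad \nu\in\{1,2,3\},\quad\delta\in\R,
\]
and discards $B$. Its effect on the signal qubit is
\[
\Phi_{\alpha,\nu}^{(\delta)}(\tau)=\Tr_B\bigl[U_{\alpha,\nu}(\delta)(\tau\otimes\rho)U_{\alpha,\nu}(\delta)^\dagger\bigr].
\]
The output is $b_{\rm out}+\Tr(O_{\rm out}\tau_A^{\rm out}(\rho))$, where $\tau_A^{\rm out}(\rho)$ is the final state of $A$, $b_{\rm out}$ is real, and $O_{\rm out}$ is a real combination of $X,Y,Z$.

A \emph{classical re-uploading circuit} uses instead the gates $\exp(-it\lambda_\alpha\sigma^{(\nu)})$, whose channels are $\mathcal R_{\alpha,\nu}^{(t)}=R(2t\lambda_\alpha\be_\nu)$. It has the form
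\begin{equation}
\label{eq:classical}
\mathcal C=\mathcal V^{(M)}\,\mathcal R_{\alpha_M,\nu_M}^{(t_M)}\cdots\mathcal V^{(1)}\,\mathcal R_{\alpha_1,\nu_1}^{(t_1)}\,\mathcal V^{(0)},
\end{equation}
with input-independent unitary channels $\mathcal V^{(j)}$. Given positive integers $N_1,\dots,N_M$, its \emph{quantum version} $\widehat{\mathcal C}$ is obtained by substituting $(\Phi_{\alpha_j,\nu_j}^{(t_j/N_j)})^{N_j}$ for $\mathcal R_{\alpha_j,\nu_j}^{(t_j)}$. Both channels depend on $\rho$, although we suppress this in the notation.

\subsection{Averaging small rotations}

\begin{lemma}
\label{lem:averaging}
Let $\bv_1,\dots,\bv_K\in\R^3$ be fixed vectors, or random vectors taking finitely many values, such that $\sum_k|\bv_k|\le s$ always holds. Put $\bv=\E\sum_k\bv_k$. Then, for every integer $N\ge1$,
\[
\norm{\bigl(\E[R(\bv_1/N)\cdots R(\bv_K/N)]\bigr)^N-R(\bv)}\le\frac{s^2}{N}.
\]
\end{lemma}

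\begin{proof}
Let $P(u)=\E[R(u\bv_1)\cdots R(u\bv_K)]$ and $Q(u)=R(u\bv)$. At $u=0$, both equal the identity and both have derivative $[\bv]_\times$. Differentiating $R(u\bv_k)$ multiplies it by $[\bv_k]_\times$, and rotations have norm one, so
\[
\norm{P''(u)}\le\E\sum_{k,l}|\bv_k|\,|\bv_l|\le s^2,\qquad\norm{Q''(u)}\le|\bv|^2\le s^2.
\]
Taylor's formula gives $\norm{P(1/N)-Q(1/N)}\le s^2/N^2$. Now apply Eq.~\eqref{eq:telescope} to $P(1/N)^N$ and $Q(1/N)^N=R(\bv)$.
\end{proof}

\subsection{Re-uploading a quantum state}

Let $W_\alpha^\pm=(\I_d\pm W_\alpha)/2$ be the spectral projectors of $W_\alpha$. Then
\[
U_{\alpha,\nu}(\delta)=e^{-i\delta\sigma^{(\nu)}}\otimes W_\alpha^++e^{i\delta\sigma^{(\nu)}}\otimes W_\alpha^-.
\]
The cross terms vanish when $B$ is traced out, because $\Tr(W_\alpha^\pm\rho W_\alpha^\mp)=0$. Hence
\begin{equation}
\label{eq:coin}
\Phi_{\alpha,\nu}^{(\delta)}=\E\,R(2\delta\xi\be_\nu),
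\end{equation}
where $\xi=\pm1$ with probability $\Tr(\rho W_\alpha^\pm)=(1\pm\lambda_\alpha)/2$. Since $\E\xi=\lambda_\alpha$, Lemma~\ref{lem:averaging} with the single vector $\bv_1=2t\xi\be_\nu$ gives
\[
\norm{\bigl(\Phi_{\alpha,\nu}^{(t/N)}\bigr)^N-\mathcal R_{\alpha,\nu}^{(t)}}\le\frac{4t^2}{N}.
\]
By Eq.~\eqref{eq:telescope}, every classical circuit and its quantum version therefore satisfy
\begin{equation}
\label{eq:simulation}
\bigl\lVert\widehat{\mathcal C}-\mathcal C\bigr\rVert\le4\sum_{j=1}^M\frac{t_j^2}{N_j}\qquad\text{for all }\rho.
\end{equation}

\subsection{Re-uploading a Fourier sum}
\label{sec:fourier}

By a \emph{Fourier sum} we mean a function
\[
p(\rho)=\sum_{k=1}^Kc_k\,e^{i\bo_k\cdot\bl(\rho)},\qquad c_k\in\mathbb C,\quad\bo_k\in\R^m.
\]
Identify $z\in\mathbb C$ with the equatorial vector $(\operatorname{Re}z,\operatorname{Im}z,0)$, so that $R(z)$ is defined. We construct a circuit close to $R(p(\rho))$.

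For $\bo=(\omega_1,\dots,\omega_m)\in\R^m$, the classical circuit
\[
D_{\bo}=\prod_{\alpha=1}^m\mathcal R_{\alpha,3}^{(\omega_\alpha/2)}=R\bigl((\bo\cdot\bl)\,\be_3\bigr)
\]
multiplies equatorial vectors by $e^{i\bo\cdot\bl}$. Conjugating a rotation by $D_{\bo}$ applies $D_{\bo}$ to its axis, so
\begin{equation}
\label{eq:conjugation}
D_{\bo}\,R(z)\,D_{-\bo}=R\bigl(z\,e^{i\bo\cdot\bl}\bigr).
\end{equation}
For an integer $N\ge1$, define
\begin{equation}
\label{eq:circuit}
\mathcal C_N=\left(\prod_{k=1}^KD_{\bo_k}\,R(c_k/N)\,D_{-\bo_k}\right)^{N}.
\end{equation}
The gates $R(c_k/N)$ do not depend on the input. Thus $\mathcal C_N$ has the form of Eq.~\eqref{eq:classical}, with $M=2mKN$ and $\sum_jt_j^2=\frac N2\sum_k|\bo_k|^2$. By Eq.~\eqref{eq:conjugation}, Lemma~\ref{lem:averaging} applies with the fixed vectors $\bv_k=c_ke^{i\bo_k\cdot\bl}$ and gives
\[
\norm{\mathcal C_N-R(p(\rho))}\le\frac1N\Bigl(\sum_k|c_k|\Bigr)^2.
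\]
Let $\widehat{\mathcal C}_N$ be the quantum version of $\mathcal C_N$ with every $N_j=N^2$. Adding Eq.~\eqref{eq:simulation}, we obtain for all $\rho$
\begin{equation}
\label{eq:synthesis}
\bigl\lVert\widehat{\mathcal C}_N-R(p(\rho))\bigr\rVert\le\frac{\Gamma}{N},
\qquad
\Gamma=\Bigl(\sum_k|c_k|\Bigr)^2+2\sum_k|\bo_k|^2.
\end{equation}

\subsection{Approximating an arbitrary continuous function}

The rotation $R(p)$ carries the north pole to height $\cos|p|$. It remains to choose $p$ close to the arccosine of the rescaled target, which the Stone--Weierstrass theorem allows.

\begin{theorem}[\cite{rudin1976}, Theorem~7.33]
\label{thm:sw}
Suppose that a complex algebra of continuous functions on a compact metric space contains the constants, separates points, and is closed under complex conjugation. Then it is uniformly dense in the space of all continuous complex functions on that space.
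\end{theorem}

\begin{theorem}[Universality of quantum data re-uploading]
\label{thm:main}
Let $n\ge1$ and $d=2^n$.
\begin{enumerate}
\item[(i)] For every classical re-uploading circuit $\mathcal C$ and all positive integers $N_1,\dots,N_M$, the quantum version $\widehat{\mathcal C}$ uses $L_Q=\sum_jN_j$ copies of the input and satisfies
\[
\sup_{\rho\in\States}\ \sup_{\tau\in\mathcal D(\mathcal H_2)}
\bigl\lVert\widehat{\mathcal C}(\tau)-\mathcal C(\tau)\bigr\rVert_1\le4\sum_{j=1}^M\frac{t_j^2}{N_j}.
\]
\item[(ii)] Let $F:\States\to\R$ be continuous and let $\varepsilon>0$. There are a classical re-uploading circuit $\mathcal C$, positive integers $N_j\ge|t_j|$, and a readout $(O_{\rm out},b_{\rm out})$ such that $\tau_A^{\rm out}(\rho)=\widehat{\mathcal C}(|0\rangle\langle0|)$ satisfies
\[
\sup_{\rho\in\States}\bigl|b_{\rm out}+\Tr\bigl(O_{\rm out}\tau_A^{\rm out}(\rho)\bigr)-F(\rho)\bigr|<\varepsilon,
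\]
and
\[
\norm{O_{\rm out}}\le\tfrac12(\sup F-\inf F).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The remaining lines are in Appendix~\ref{app:proof}.
\end{proof}

This contains every assertion of Theorem~2 of Ref.~\cite{cha2025}, where the bound in (i) has the constant $6$ and assumes $N_j\ge|t_j|$.

\begin{remark}
By Eq.~\eqref{eq:coin}, an upload is affine in $\bl$, so the output of any circuit in the model is a polynomial in $\bl$. Theorem~\ref{thm:main} therefore implies the Weierstrass theorem on $\States$, and every proof must use or reprove a scalar approximation result. This is the only role of Theorem~\ref{thm:sw}. The realization on one qubit with a bounded readout comes from Eq.~\eqref{eq:circuit}.
\end{remark}

\section{Interpretation as a sequence of coin tosses}

Eq.~\eqref{eq:coin} has an operational meaning. One may measure $W_\alpha$ on the fresh copy, rotate the signal qubit in the direction given by the outcome, and forget the outcome. The signal qubit undergoes the same channel as in an upload. A block of $N_j$ uploads then rotates it by $2t_j$ times the empirical mean of $N_j$ independent signs, whereas the classical gate uses the true mean $\lambda_{\alpha_j}$.

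Single-copy Pauli measurements and one classically controlled qubit thus suffice for Theorem~\ref{thm:main}. This observation concerns the gates $U_{\alpha,\nu}(\delta)$, and we make no such claim for the general $\mathrm{SU}(2d)$ layers also considered in Ref.~\cite{cha2025}.

\section{Discussion and outlook}

Compared with Ref.~\cite{cha2025} and the results on which it relies, the proof above dispenses with the expansion of the upload channel, the Tietze extension, quantum signal processing, and the Hahn--Banach argument. Compared with the Lie-algebraic route \cite{li2006,tao2024}, it needs no induction on nested brackets and no controllability theorem.

The shortest alternative that we can assemble from earlier work would insert the synthesis of Ref.~\cite{pryor2007} into the proof of Ref.~\cite{cha2025}. That argument still needs one error analysis for the pulses and another for the uploads, and it pairs each pulse with a mirror image to keep the axis fixed. Here Lemma~\ref{lem:averaging} supplies both analyses, and the pairing is unnecessary because $\cos|p|$ ignores the phase of $p$.

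We have not tried to save copies. For a given Fourier sum, the circuit $\widehat{\mathcal C}_N$ uses $2mKN^3$ copies to reach error $\Gamma/N$. For a general target, $K$ and $\Gamma$ may grow quickly with the number of qubits and with the accuracy. It would be useful to know how far this cost can be lowered while keeping one signal qubit and the same readout norm.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

\begin{proof}
Each upload uses one copy, so part (i) follows from Eqs.~\eqref{eq:norms} and \eqref{eq:simulation}.

For part (ii), put $a=\frac12(\sup F-\inf F)$ and $b=\frac12(\sup F+\inf F)$. Then
\[
F=b+a\cos\varphi
\]
for a continuous function $\varphi:\States\to[0,\pi]$, namely $\varphi=\arccos((F-b)/a)$ if $a>0$ and $\varphi=0$ if $a=0$. Fix $\eta>0$ with $a\eta<\varepsilon$.

The Fourier sums form an algebra that contains the constants and is closed under conjugation. They separate distinct states $\rho,\rho'$, since $\bl(\rho)\ne\bl(\rho')$ and we can choose $\bo$ with $\bo\cdot(\bl(\rho)-\bl(\rho'))=\pi$. Theorem~\ref{thm:sw} therefore gives a Fourier sum $p$ with $|p-\varphi|\le\eta$ everywhere. Since $\varphi\ge0$,
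\[
\bigl|\cos|p|-\cos\varphi\bigr|\le\bigl||p|-\varphi\bigr|\le|p-\varphi|\le\eta.
\]

Take the circuit $\widehat{\mathcal C}_N$ of Section~\ref{sec:fourier} for this $p$, with $O_{\rm out}=aZ$ and $b_{\rm out}=b$. Then $\norm{O_{\rm out}}=a$, as required. The initial Bloch vector is $\be_3$, so the output is $h(\rho)=b+a\,\be_3\cdot\widehat{\mathcal C}_N\be_3$. The vector $p(\rho)$ is orthogonal to $\be_3$, so $\be_3\cdot R(p(\rho))\be_3=\cos|p(\rho)|$. By Eq.~\eqref{eq:synthesis}, for every $\rho$,
\[
|h(\rho)-F(\rho)|
\le a\,\bigl\lVert\widehat{\mathcal C}_N-R(p(\rho))\bigr\rVert+a\,\bigl|\cos|p(\rho)|-\cos\varphi(\rho)\bigr|
\le\frac{a\Gamma}{N}+a\eta.
\]
The right-hand side does not depend on $\rho$. For all sufficiently large $N$ it is less than $\varepsilon$, and $N_j=N^2\ge\frac12\max_k|\bo_k|\ge|t_j|$ for every $j$.
\end{proof}

\end{document}
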